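\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\xc}{x_{[CLS]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sequence Length Independent Bounds for Transformers\\ Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trauger and Tewari bounded the Rademacher complexity of a single layer
Transformer independently of the length of its input. We give a short proof of
their theorem. An attention average has a bounded Laplacian in its parameter, so
the heat equation expresses it through Gaussian smoothings of bounded functions,
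and Jensen's inequality controls each of those. The proof uses no chaining and no
sparsification, and it removes the logarithm of the sample size from the bound.
It also shows that a spectral norm bound on the query-key matrix suffices, which
gives all three corollaries of the theorem at once.
\end{abstract}

\section{INTRODUCTION}

A Transformer \citep{vaswani} applies the same weights to inputs of every length
$T$, so one expects generalization bounds in which $T$ does not appear.
\citet{tt} obtained norm-based bounds of this kind. Their main theorem (their
Theorem 4.1) turns a covering number bound for the query-key matrix into a
Rademacher complexity bound for a single layer. Its proof passes covers at many
scales through a Lipschitz estimate for softmax and combines them by Dudley's
chaining theorem. Its three corollaries each need a separate linear covering
lemma, built on Maurey's sparsification or on a covering bound of
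\citet{edelman}.

\emph{Our contribution is an elementary proof of this theorem and its three
corollaries, each in a stronger form.} We keep the first step of the original
proof, which removes the outer weights by H\"older's inequality and contraction.
Everything after that step is replaced by Jensen's inequality, one Gaussian
integration by parts and the second derivative of softmax. The covering
hypothesis is used at only one scale, and the corollaries use no covering lemma.

Section 2 fixes notation. Section 3 proves three short lemmas. Section 4 states
the Transformer bounds, which Appendices A and B deduce from the lemmas.
Appendix C explains two points of notation in the original statement.

\subsection{Related works}

The norm-based bounds of \citet{edelman} contain a factor $\log T$, which
\citet{tt} removed. \citet{truong} follows the same route with rank-dependent
covers and obtains the rate $m^{-1/2}$ in the sample size $m$. \citet{li} combine
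covering bounds with offset Rademacher complexity. \citet{sakai} treat deep models
under Schatten norm constraints, with a factor $\log T$. All of these arguments
rest on covering numbers for linear maps.

Our tools come from PAC-Bayes theory. Lemma~\ref{smooth} is the standard Gaussian
change of measure used for margin bounds by \citet{langford}; see \citet{kakade}
for the link between PAC-Bayes bounds and Rademacher complexity. The closest work
in method is \citet{nakakita}, who studies logistic regression by combining a
PAC-Bayes bound with a second-order expansion along Brownian motion. That
expansion is our identity \eqref{heat}. He bounds its Laplacian remainder by a
separate Rademacher complexity argument, and \citet{lemire} likewise bound the
cost of removing the noise by the Rademacher complexity of a remainder class.
Here the change of measure is applied to the remainder too, at every noise level,
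so that a pointwise bound on the Laplacian is enough.

\section{BACKGROUND}

\subsection{Matrix Definitions}

We write $\norm{W}_{q,p}$ for the $\ell_p$ norm of the vector of $\ell_q$ norms
of the columns of $W$. The spectral and Frobenius norms are $\norm{W}_2$ and
$\norm{W}_F$. For $W\in\R^{d\times d}$,
\begin{equation}\label{norms}
\norm{W}_2\le\norm{W}_F\le\norm{W}_{2,1}\le\norm{W}_{1,1},
\qquad \norm{W}_F\le\sqrt d\,\norm{W}_{1,\infty}.
\end{equation}

\subsection{Rademacher Complexity}

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. For a class $\mathcal H$ and
a sample $S=(X_1,\dots,X_m)$, put
\[
\Rad_m(\mathcal H,S)=\frac1m\,\E\sup_{h\in\mathcal H}\sum_{i=1}^m\xi_ih(X_i).
\]
This quantity controls the generalization gap for bounded Lipschitz losses
\citep[Chapter 26]{ssbd}. The only result we quote in our proof is the contraction
inequality \citep[Theorem 4.12]{lt}: if $\sigma:\R\to\R$ is $L_\sigma$-Lipschitz
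with $\sigma(0)=0$, and $K\subset\R^m$ is bounded, then
\begin{equation}\label{contraction}
\E\sup_{y\in K}\Big|\sum_i\xi_i\sigma(y_i)\Big|
\le 2L_\sigma\,\E\sup_{y\in K}\Big|\sum_i\xi_iy_i\Big|.
\end{equation}

\subsection{Covering Numbers}

A class $\mathcal F$ of maps $\mathcal X\to\R^d$ has \emph{log covering number at
most $C/\epsilon^2$} if the following holds for every $\epsilon>0$ and all
$x_1,\dots,x_m\in\mathcal X$. There is a set of at most $e^{C/\epsilon^2}$ maps
that contains, for each $f\in\mathcal F$, some $\hat f$ with
$\max_i\norm{f(x_i)-\hat f(x_i)}_2\le\epsilon$.

\subsection{Self-Attention and Transformers}\label{model}

Tokens lie in a set $\mathcal X\subset\{x\in\R^d:\norm{x}_2\le B_x\}$, where
$B_x>0$, and $\xc\in\mathcal X$ is a fixed token. The input
$X_i\in\R^{T\times d}$ has rows $x_{i1},\dots,x_{iT}\in\mathcal X$. With $\sigma$
as in \eqref{contraction} acting entrywise, the single layer class $\mathcal H$
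consists of the maps
\[
X\mapsto w^\top W_c^\top\sigma\big(W_v^\top X^\top\softmax(XW_{QK}\xc)\big).
\]
Here $W_{QK}$ ranges over a set $\mathcal W\subset\R^{d\times d}$, while
$w\in\R^d$, $W_c\in\R^{k\times d}$ and $W_v\in\R^{d\times k}$ satisfy
\[
\norm{w}_1\le B_w,\qquad \norm{W_c}_{1,\infty}\le B_{W_c},\qquad
\norm{W_v}_{1,\infty}\le B_{W_v}.
\]
We abbreviate $B=B_wB_{W_c}L_\sigma B_{W_v}$.

These are the hypotheses used in the proof of \citet{tt}. Their printed statement
has transposes on $W_c$ and $W_v$, and has $\norm{x}_\infty$ in place of
$\norm{x}_2$. Appendix~\ref{reading} shows that the theorem would be false if
either were taken literally.

\section{GAUSSIAN SMOOTHING BOUNDS}

Let $g$ be a standard Gaussian vector in $\R^n$, independent of the signs, and
write
\[
P_\tau h(u)=\E_g\,h(u+\sqrt\tau\,g).
\]
In this section $i$ ranges over $[m]$, $j$ over a finite set $J$, and $u$ over the
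ball $\norm{u}_2\le R$. Put $\ell=\sqrt{2\ln|J|}$.

\subsection{Rademacher Complexity For Smoothed Functions}

\begin{lemma}\label{smooth}
Let $h_{ij}:\R^n\to[-a,a]$ be continuous and let $\tau>0$. Then
\[
\E\sup_{j,u}\sum_i\xi_iP_\tau h_{ij}(u)\le a\sqrt m\,\Big(\frac R{\sqrt\tau}+\ell\Big).
\]
\end{lemma}

\begin{proof}
Let $H_j=\sum_i\xi_ih_{ij}$ and $\lambda>0$. Translating $g$ by $u/\sqrt\tau$ and
applying Jensen's inequality gives
\[
\E_g\,e^{\lambda H_j(\sqrt\tau g)}
=\E_g\exp\Big(\lambda H_j(u+\sqrt\tau g)-\frac{\ip ug}{\sqrt\tau}
-\frac{\norm u_2^2}{2\tau}\Big)
\ge\exp\Big(\lambda P_\tau H_j(u)-\frac{R^2}{2\tau}\Big).
\]
The left side does not involve $u$. Also,
$\E_\xi e^{\lambda H_j(y)}=\prod_i\cosh(\lambda h_{ij}(y))\le e^{\lambda^2a^2m/2}$
for every $y$. By concavity of the logarithm,
\[
\lambda\,\E_\xi\sup_{j,u}P_\tau H_j(u)
\le\frac{R^2}{2\tau}+\E_\xi\ln\sum_j\E_g\,e^{\lambda H_j(\sqrt\tau g)}
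\le\frac{R^2}{2\tau}+\frac{\ell^2}2+\frac{\lambda^2a^2m}2 .
\]
Dividing by $\lambda$ and optimizing gives $a\sqrt{m(R^2/\tau+\ell^2)}$, which is
at most the stated bound.
\end{proof}

\subsection{Rademacher Complexity For Functions With Bounded Laplacian}

Because $\tau^{-1/2}$ is integrable at zero, the smoothing can be removed.

\begin{lemma}\label{laplace}
Let $f_{ij}:\R^n\to\R$ be $C^2$ with bounded first and second derivatives. If
$|f_{ij}|\le a$ and $|\Delta f_{ij}|\le b$ on $\R^n$, where $a,b>0$, then
\[
\E\sup_{j,u}\sum_i\xi_if_{ij}(u)\le\sqrt m\,\Big(2R\sqrt{ab}+\frac32a\ell\Big).
\]
\end{lemma}

\begin{proof}
For $f=f_{ij}$, Gaussian integration by parts gives the heat equation
\[
\frac{d}{d\tau}P_\tau f(u)
=\frac1{2\sqrt\tau}\,\E_g\ip{g}{\nabla f(u+\sqrt\tau g)}
=\frac12P_\tau\Delta f(u).
\]
Hence, for every $s>0$,
\begin{equation}\label{heat}
f=P_sf+\frac12\int_0^sP_\tau(-\Delta f)\,d\tau .
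\end{equation}
Move the supremum inside the integral and apply Lemma~\ref{smooth} to the
functions $f_{ij}$ and to the functions $-\Delta f_{ij}$. This bounds the expected
supremum by
\[
a\sqrt m\,\Big(\frac R{\sqrt s}+\ell\Big)
+\frac{b\sqrt m}2\int_0^s\Big(\frac R{\sqrt\tau}+\ell\Big)d\tau
=\sqrt m\,\Big(\frac{aR}{\sqrt s}+bR\sqrt s+a\ell+\frac{bs\ell}2\Big).
\]
Take $s=a/b$.
\end{proof}

\subsection{Laplacian Bound For Softmax Averages}

\begin{lemma}\label{soft}
For $t\in[T]$, let $z_t\in\R^n$ and $y_t\in\R$ satisfy $\norm{z_t}_2\le\rho$ and
$|y_t|\le a$. Define
\[
p_t(\theta)=\frac{e^{\ip{z_t}\theta}}{\sum_{t'}e^{\ip{z_{t'}}\theta}},
\qquad f(\theta)=\sum_tp_t(\theta)\,y_t .
\]
Then $f$ is smooth with bounded first and second derivatives, $|f|\le a$, and
$|\Delta f|\le2a\rho^2$.
\end{lemma}

\begin{proof}
The $p_t$ form a probability vector, so $|f|\le a$. Let $\mu=\sum_tp_tz_t$ and
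$\Sigma=\sum_tp_t(z_t-\mu)(z_t-\mu)^\top$. We have $\nabla p_t=p_t(z_t-\mu)$, so
the Jacobian of $\mu$ is $\Sigma$, and
\[
\nabla^2p_t=p_t\big((z_t-\mu)(z_t-\mu)^\top-\Sigma\big).
\]
These derivatives are bounded since $\norm\mu_2\le\rho$. Taking traces,
\[
|\Delta f|\le a\sum_tp_t\big(\norm{z_t-\mu}_2^2+\operatorname{tr}\Sigma\big)
=2a\operatorname{tr}\Sigma\le2a\sum_tp_t\norm{z_t}_2^2\le2a\rho^2 .\qedhere
\]
\end{proof}

\subsection{Observations on Results}

The last display explains why the sequence length disappears. The quantity
$\operatorname{tr}\Sigma$ is the variance of a probability distribution on a ball
of radius $\rho$. It is at most $\rho^2$ whatever the number $T$ of atoms and
whatever the dimension $n$.

\section{TRANSFORMER RADEMACHER COMPLEXITY}

\subsection{Analysis for Single Layer Transformer}

\begin{theorem}\label{main}
In the setting of Section~\ref{model}, assume that
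$\{x\mapsto Wx:W\in\mathcal W\}$ has log covering number at most $C/\epsilon^2$.
Then for all $m$, $T$, $d$, $k$ and every sample $S$,
\[
\Rad_m(\mathcal H,S)\le
12B\left(\frac{B_x^2\sqrt C}{\sqrt m}+B_x\sqrt{\frac{\ln(2d)}m}\right).
\]
\end{theorem}

Appendix~\ref{proofmain} contains the proof. For comparison, Theorem 4.1 of
\citet{tt} assumes in addition that $m>d$ and $m>\ln(2d)$, and gives the bound
\[
O\left(B\left(\frac{2B_x^2\sqrt C}{\sqrt m}
\Big(1+\ln\frac{\sqrt m}{2B_x\sqrt C}\Big)+B_x\sqrt{\frac{\ln(2d)}m}\right)\right).
\]
The first logarithm is the value of an entropy integral and is understood to be
nonnegative. Theorem~\ref{main} is the same bound with that logarithm deleted.

When $\mathcal W$ is a norm ball, there is no need to compute $C$.

\begin{corollary}\label{cor}
In the setting of Section~\ref{model}, assume that $\norm W_2\le\alpha$ for all
$W\in\mathcal W$. Then
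\[
\Rad_m(\mathcal H,S)\le
6B\left(\frac{B_x^3\alpha}{\sqrt m}+B_x\sqrt{\frac{\ln(2d)}m}\right).
\]
If $\norm W_F\le\alpha$ for all $W\in\mathcal W$, this bound holds even when each
input $X_i$ has its own query token $q_i\in\mathcal X$ in place of $\xc$.
\end{corollary}

Appendix~\ref{proofcor} derives this from the proof of the theorem and checks that
it contains the three single layer corollaries of \citet{tt}.

\subsection{Single Layer Multiple Heads}

A layer with $H$ heads outputs a sum of $H$ members of $\mathcal H$. A supremum of
a sum is at most the sum of the suprema, so both bounds above hold for such a
layer after multiplication by $H$.

\section{CONCLUSION AND FUTURE WORK}

The single layer theorem of \citet{tt} follows from a bound on the Laplacian of a
softmax average, with explicit constants and without a logarithm of the sample
size. That paper also adapts the multi-layer covering argument of \citet{edelman}
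(its Theorem 4.2). We have not reproved this separate result. The activations and
normalizations between layers need not be twice differentiable, and it would be
interesting to know whether Gaussian smoothing can handle them.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Single Layer Bound (Theorem \ref{main})}\label{proofmain}

We write the attention scores in a form that also serves the corollary. Suppose
that the score of token $t$ in input $i$ is $\ip{z_{it}}\theta$, where the
$z_{it}$ are fixed vectors with $\norm{z_{it}}_2\le\rho$ and $\rho>0$. Suppose
that $\theta$ ranges over a set covered by $N$ Euclidean balls of radius $R$. Let
\[
A_i(\theta)=X_i^\top\softmax\big((\ip{z_{it}}\theta)_{t\in[T]}\big)\in\R^d .
\]

We first remove the outer weights, as \citet{tt} do. The output on $X_i$ is
$\sum_l(W_cw)_l\,\sigma(\ip{v_l}{A_i(\theta)})$, where $v_l$ is column $l$ of
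$W_v$, and $\norm{W_cw}_1\le B_wB_{W_c}$. H\"older's inequality, then
\eqref{contraction}, then H\"older's inequality again give
\begin{align*}
m\,\Rad_m(\mathcal H,S)
&\le B_wB_{W_c}\,\E\sup_{\theta,\ \norm v_1\le B_{W_v}}
\Big|\sum_i\xi_i\sigma(\ip v{A_i(\theta)})\Big|\\
&\le2B\,\E\sup_\theta\Big\lVert\sum_i\xi_iA_i(\theta)\Big\rVert_\infty .
\end{align*}

Let $J$ be the set of the $2dN$ pairs $j=(e,c)$, where
$e\in\{\pm e_1,\dots,\pm e_d\}$ and $c$ is the center of one of the balls. Put
$f_{ij}(u)=\ip e{A_i(c+u)}$. The last supremum is at most
$\sup_{j\in J,\,\norm u_2\le R}\sum_i\xi_if_{ij}(u)$. By Lemma~\ref{soft}, we may
apply Lemma~\ref{laplace} with $a=B_x$ and $b=2B_x\rho^2$. Since $2\sqrt2$ and
$\frac32\sqrt2$ are both less than $3$,
\begin{equation}\label{master}
\Rad_m(\mathcal H,S)\le\frac{6BB_x}{\sqrt m}\Big(\rho R+\sqrt{\ln(2dN)}\Big).
\end{equation}

For the theorem, take $\theta=W_{QK}\xc$, $z_{it}=x_{it}$ and $\rho=B_x$. Use the
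covering hypothesis at the scale $R=1/(2B_x)$, with every input equal to $\xc$.
It gives $\ln N\le4B_x^2C$, so
\[
\rho R+\sqrt{\ln(2dN)}\le\tfrac12+2B_x\sqrt C+\sqrt{\ln(2d)}
\le2\big(B_x\sqrt C+\sqrt{\ln(2d)}\big).
\]
Together with \eqref{master}, this proves the theorem. \qed

\section{Corollaries of Theorem \ref{main}}\label{proofcor}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply \eqref{master} with a single ball centered at the origin. For the first
claim, take $\theta=W_{QK}\xc$, $z_{it}=x_{it}$, $\rho=B_x$ and $R=\alpha B_x$.
For the second, the score $x_{it}^\top W_{QK}q_i$ is the Frobenius inner product
of $z_{it}=x_{it}q_i^\top$ with $\theta=W_{QK}$, so take $\rho=B_x^2$ and
$R=\alpha$. In both cases $N=1$ and $\rho R=\alpha B_x^2$.
\end{proof}

Corollary 4.1.1 of \citet{tt} and the two corollaries in their Appendix D have the
same form as Corollary~\ref{cor}, with an additional logarithmic factor in the
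first term. The table lists their hypotheses, with $Q$ denoting the bound on
$W_{QK}$. The last column follows from \eqref{norms} and $\norm x_2\le\norm x_1$.
\[
\begin{array}{llll}
\text{tokens}&\text{query-key matrix}&\text{their }\alpha
&\alpha\text{ in Corollary \ref{cor}}\\ \hline
\norm x_2\le B_x&\norm{W_{QK}}_{1,1}\le Q&Q\sqrt{2\log(2d^2+1)}&Q\\
\norm x_1\le B_x&\norm{W_{QK}}_{1,\infty}\le Q&2Q\sqrt{d\log(2d+1)}&Q\sqrt d\\
\norm x_1\le B_x&\norm{W_{QK}}_{2,1}\le Q&2Q\sqrt{2\log d}&Q
\end{array}
\]

\section{Notation in the Original Statement}\label{reading}

This appendix is not used in the proofs. It shows that the two readings adopted
in Section~\ref{model} are necessary. In both examples $\sigma$ is the identity,
and an input consists of $\xc$ and one further token.

\paragraph{The outer matrices.}
The original proof bounds the $\ell_1$ norms of the rows of $W_c^\top$ and
$W_v^\top$, as we do. Suppose that their columns were bounded instead. Take $k=d$,
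$\mathcal W=\{0\}$, $\xc=0$, $W_v=I$, $w=e_1$ and $W_c=se_1^\top$ with
$s\in\{\pm1\}^d$. All norm bounds, and $C$, can be taken to be absolute constants.
When the further token is $e_r$, the output is $s_r/2$. A sample of size $m=2d$
that contains each $e_r$ twice has Rademacher complexity $1/4$, whereas the
claimed bound would be $O(d^{-1/2}\ln d)$.

\paragraph{The tokens.}
The original proof uses $\norm{X_i^\top}_{2,\infty}\le B_x$, as we do, and its
covers are Euclidean. Suppose that only $\norm x_\infty$ were bounded. Let
$n\ge2$ and $d=n^3+1$. Split the coordinates $2,\dots,d$ into $n$ blocks of size
$n^2$, with indicator vectors $b_1,\dots,b_n$. Take $\xc=e_1$ and
\[
\mathcal W=\Big\{n^{-2}\sum_rs_rb_re_1^\top:s\in\{\pm1\}^n\Big\}.
\]
These $2^n$ matrices map $[-1,1]^d$ into the Euclidean ball of radius $n^{-1/2}$.
The log covering number is therefore zero for $\epsilon>2n^{-1/2}$ and at most
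$n\ln2$ otherwise, so $C=3$ is admissible. Choose the outer weights to read off
the first coordinate of the attention average. When the further token is $b_r$,
the output is $1/(1+e^{s_r})=\frac12-\frac{s_r}2\tanh\frac12$. A sample of size
$m=2n^3$ that contains each $b_r$ exactly $2n^2$ times has Rademacher complexity
\[
\frac{n\tanh(1/2)}{2m}\,\E\Big|\sum_{i=1}^{2n^2}\xi_i\Big|=\Theta(1/n),
\]
whereas the claimed bound would be $O(n^{-3/2}\ln n)$.

\end{document}
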